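# Quadratic Matrix Programming Is Unavoidable in Large Hessian Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic matrix program (QMP) has quadratic parts of the form $\operatorname{Tr}(X^TAX)$, $X\in\mathbb R^{n\times r}$, and its semidefinite relaxation (SDR) is unusually strong. We show that this structure is hidden in every large linear space $L$ of quadratic forms in $N$ variables that contains a positive definite form. We define minors of such spaces, extending graph minors and allowing limits of changes of variables. If $\dim L\ge CN\log^2N$, where $C$ is an absolute constant, then $L$ has a QMP space with at least $\dim L/(CN\log^2N)$ rows as a minor. We also prove that a minor-closed class of positive upper density has density $1/r^2$, $1/(2r^2)$, or $1/(4r^2)$, attained by real, complex, or quaternionic QMP spaces. Three consequences hold for all such $L$ and are sharp up to a factor $O(\log^2N)$. If the SDR is tight for all homogeneous problems over $L$ with a positive definite objective and $m\le N$ equality constraints, then $m\dim L=O(N^2\log^2N)$. The worst-case ratio of the SDR over arbitrarily many concentric ellipsoids is $O(N\log^2N/\dim L)$. Every semidefinite lift of the positive semidefinite cone of $L$ has a block of size $\Omega(\dim L/(N\log^2N))$.

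**Key words.** quadratic matrix programming, semidefinite relaxation, spectrahedra, graph minors, semidefinite lifts

**AMS subject classifications.** 90C20, 90C22, 15A63, 05C83

## 1. Introduction

We study quadratically constrained quadratic programs (QCQPs) in $N$ variables whose quadratic parts come from a prescribed linear space $L\subseteq\mathcal S^N$. We assume throughout that $L$ contains a positive definite matrix, and call such an $L$ a *Hessian space*. Sparsity patterns, Toeplitz structure, and group invariance all define Hessian spaces. So does Beck's quadratic matrix programming [3], whose space is

$$\mathcal Q(n,r)=\{X\mapsto \operatorname{Tr}(X^TAX):A\in\mathcal S^n\},\qquad X\in\mathbb R^{n\times r}.\tag{1}$$

Starting from the rank bound of Barvinok [2] and Pataki [15], Beck proved that a QMP with at most $r$ constraints has a tight SDR whenever the SDR is solvable. He also replaced a linear matrix inequality (LMI) of size $nr+1$ by one of size $n+r$. Beck and Eldar [4] obtained related duality results over $\mathbb C$. Wang and Kılınç-Karzan [18, 19] extended Beck's tightness theorem to convex hulls. For sparsity patterns, the rank needed in a semidefinite completion is monotone under graph minors [13].

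These results start from a particular structure and derive a guarantee. They leave open whether some other structure, with as many free parameters, could do much better. For the guarantees considered here we show that none can, because every large Hessian space contains a QMP space as a *minor*. There are two main results.

* **Superlinear dimension** (Theorem 4.4). Let $d=\dim L/N\ge C\log^2N$. Then $L$ has a minor of the form (1), for some $r$, with $n/r\ge d/(C\log^2N)$, except that fewer than $r/14$ trailing entries of each row of $X$ are fixed at zero. It also has a minor exactly of the form (1) with $n\ge d/(C\log^2N)$.
* **Quadratic dimension** (Theorem 4.5). Fix $\theta\in(0,1]$ and $n$. If $\dim L\ge\theta N^2/2$ and $N$ is large, then $L$ has as a minor an $n\times r$ QMP space over $\mathbb R$, $\mathbb C$, or $\mathbb H$ with $\beta r^2\le1/\theta$, where $\beta=1,2,4$, respectively. This determines the possible densities of minor-closed classes (Corollary 4.6).

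No symmetry, sparsity, or duality property of $L$ is assumed.

The models for these statements are the theorem of Kostochka [12] and Thomason [16] on complete graph minors and the growth rate theorem for matroids [10]. We use the former in the proofs. Degenerating a matrix space to a graded one is a known device; see, e.g., [7]. Our graded spaces resemble Vinberg's description of homogeneous cones [17], but need not satisfy its closure axioms. The closest earlier result we know for arbitrary large spaces of symmetric matrices is that of Friedland and Loewy [9], which finds a single nonzero matrix with a multiple extreme eigenvalue.

Minors are defined in section 2. Section 3 treats graded spaces, and section 4 proves the main results. Section 5 gives applications to tightness of the SDR, to its approximation ratio, and to the splitting of an LMI into small blocks. All three concern the worst case over a space $L$, rather than individual instances.

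**Notation.** $\mathcal S^N$ and $\mathcal S^N_+$ denote the real symmetric and positive semidefinite matrices of size $N$. We identify symmetric matrices with quadratic forms. A matrix $Y$ is *conformal* if $Y^TY$ is a multiple of $I$, and an *isometry* if $Y^TY=I$. By polarization, any two members of a linear space of conformal matrices satisfy

$$Y^TZ+Z^TY\in\mathbb RI.\tag{2}$$

In estimates, $c$ and $C$ are positive absolute constants that may change between occurrences, and $N\ge2$. We use the Kostochka–Thomason theorem in the following form.

**(KT)** A graph of average degree at least $\Delta\ge2$ has a $K_q$ minor with $q\ge c\Delta/\sqrt{\log\Delta}$.

We also use Ramsey's theorem for pairs and triples, Turán's bound of $p^2/3$ edges for $K_4$-free graphs on $p$ vertices, and the fact that a graph without a $K_4$ minor has a vertex of degree at most two [6].

## 2. Hessian spaces and their minors

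### 2.1. Minors: Definition and basic properties

A Hessian space is a *minor* of $L$ if it is obtained from $L$ by finitely many steps of the following two kinds.

* **Degeneration.** Pass from $L$ to a Hessian space $L'$ in the same number of variables, where for some invertible matrices $T_j$ every element of $L'$ is the limit of a sequence $A_j\in T_j^TLT_j$.
* **Deletion.** Pass from $L_1\oplus L_2$ to $L_1$, where $L_1,L_2$ are Hessian spaces in disjoint sets of variables.

Changes of variables and passage to Hessian subspaces are special degenerations.

**Lemma 2.1.** *Let $A\in L$ be nonzero, singular, and positive semidefinite. Choose variables $(v,u)$ so that $V=\ker A$ is given by $u=0$. Let $L_V$ consist of the restrictions to $V$ of the forms in $L$. Let $\mathcal Y$ consist of the $(v,u)$-bilinear parts of the forms in $L$ that vanish on $V$, and let $L_0$ consist of the forms in $L$ that depend only on $u$. Then $L_V\oplus\mathcal Y\oplus L_0$ is a degeneration of $L$ of the same dimension. In particular, $L_V$ is a minor of $L$.*

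*Proof.* Substitute $\tau v$ for $v$. Divide forms of the three kinds by $\tau^2$, $\tau$, and $1$, respectively, and let $\tau\to\infty$. The dimensions agree by rank–nullity. Both $L_V$ and $L_0\ni A$ contain forms that are positive definite in their own variables. Dropping $\mathcal Y$ and deleting $L_0$ gives $L_V$. ∎

We call $L_V$ the *contraction* of $L$ by $A$. Define

$$\mu(L)=\min\{\dim\ker A: A\in L,\ A\succeq0,\ A\text{ singular}\},$$

where $A=0$ is allowed.

**Lemma 2.2.** *If $L'$ is a minor of $L$, then $\mu(L')\ge\mu(L)$.*

*Proof.* For a deletion, add a positive definite form in the deleted variables. For a degeneration, let $A,P\in L'$, with $A\succeq 0$ singular and $P\succ0$. Take approximating sequences $A_j,P_j$. The numbers $\tau_j=\lambda_{\min}(P_j^{-1/2}A_jP_j^{-1/2})$ tend to zero, and $A_j-\tau_jP_j$ has nullity at least $\mu(L)$. So does its limit $A$. ∎

### 2.2. Examples

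*Example 1.* Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $\beta=\dim_{\mathbb R}\mathbb F$. The *QMP space* $\mathcal Q_{\mathbb F}(n,r)$ consists of the forms $\operatorname{Re}\operatorname{Tr}(X^*AX)$ on $\mathbb F^{n\times r}$, with $A$ Hermitian. It has $N=\beta nr$ real variables and dimension $n+\beta n(n-1)/2$. Hence $2\dim/N^2\to1/(\beta r^2)$ as $n\to\infty$.

*Example 2.* Given positive integers $\nu_1,\dots,\nu_n$ with maximum $r$, restrict the forms (1) to matrices with $X_{al}=0$ for $l>\nu_a$. We call the result a *staircase space* with $n$ rows, row lengths $\nu_a$, and width $r$.

*Example 3.* Take vector variables $x_a\in\mathbb R^{\nu_a}$, $a=1,\dots,t$, and subspaces $H_{ab}=H_{ba}^T\subseteq\mathbb R^{\nu_a\times\nu_b}$ for $a\ne b$. The span $G$ of the forms

$$\|x_a\|^2,\qquad x_a^TYx_b\quad(Y\in H_{ab})$$

is called a *graded space*. Its *vertices* $a$ have *sizes* $\nu_a$. A pair $ab$ has *weight* $w_{ab}=\dim H_{ab}$, and the pairs of positive weight form the *graph* of $G$. For a nonempty vertex set $J$, the induced graded space $G[J]$ is a minor of $G$. Graded spaces with all sizes one are exactly the sparsity patterns with a free diagonal.

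## 3. Graded spaces

### 3.1. Reduction to the graded case

We call a graded space *regular* if $\mu(G[J])\ge\min_{a\in J}\nu_a$ for every nonempty $J$. We call it *narrow* if $\max_a\nu_a<\frac{14}{13}\min_a\nu_a$.

**Lemma 3.1.** *Every Hessian space $L$ can be brought, by dimension-preserving degenerations, to a graded space $G$ on vertices $1,\dots,t$ such that*

$$\mu(G[\{a,\dots,t\}])\ge\nu_a\qquad\text{for all }a.\tag{3}$$

*Proof.* We use induction on $N$, and may assume that $I\in L$. If $\dim L=1$, a single vertex suffices. Otherwise $\nu=\mu(L)<N$. Choose $A\succeq0$ in $L$ whose kernel $V$ has dimension $\nu$, and let $\Pi$ be the orthogonal projector onto $V$.

Let $E\in L$. The smallest eigenvalue $\lambda_s$ of $A+sE$ has multiplicity at least $\nu$. For small $s\neq0$ its eigenspace $V_s$ therefore has dimension exactly $\nu$, and $V_s\to V$ as $s\to0$. Since $\Pi A=0$,

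$$\Pi Ey=(\lambda_s/s)\Pi y\qquad(y\in V_s).$$

The ratio $\lambda_s/s$ is bounded. Passing to a limit shows that the restriction of the form $E$ to $V$ is a multiple of $\|v\|^2$. Lemma 2.1 thus degenerates $L$ to $\mathbb R\|v\|^2\oplus\mathcal Y\oplus L_0$.

By induction, $L_0$ can be brought to a graded space $G'$ on vertices $2,\dots,t$ satisfying (3). Apply the same changes of variables to the whole space, keeping $x_1=v$ fixed. At each step pass to a subsequence along which the images of $\mathcal Y$ converge in the Grassmannian. We obtain $\mathbb R\|x_1\|^2\oplus\mathcal Y'\oplus G'$ with $\dim\mathcal Y'=\dim\mathcal Y$.

The substitution $x_b\mapsto\tau x_b$ preserves $G'$. As $\tau\to\infty$, it degenerates $\mathcal Y'$ to the direct sum of the image and the kernel of its projection onto the $(1,b)$ block. Doing this for $b=2,\dots,t$ gives a graded space $G$. Finally, $\mu(G)\ge\nu=\nu_1$ by Lemma 2.2. ∎

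**Lemma 3.2.** *Let $G$ be graded.*

1. *If $\mu(G[\{a,b\}])\ge\nu_a$, then all matrices in $H_{ba}$ are conformal and $w_{ab}\le\nu_b$. This applies if $G$ is regular and $\nu_a\le\nu_b$, and also if (3) holds and $a<b$.*
2. *Let $G$ be regular and narrow, let $\nu_a\le\nu_b$, and let $Y\in H_{ba}$ be an isometry. The substitution $x_b=Yx_a$ gives a regular narrow minor without the vertex $b$, in which $H_{ca}$ is replaced by $H_{ca}+H_{cb}Y$. Moreover, $\dim H_{cb}Y=\dim H_{cb}$.*

*Proof.* 1. For $Y\in H_{ba}$, the form $\|Y\|^2\|x_a\|^2-2x_b^TYx_a+\|x_b\|^2$, with $\|Y\|$ the spectral norm, is positive semidefinite. Its nullity is the multiplicity of the largest eigenvalue of $Y^TY$. This must be $\nu_a$, so $Y$ is conformal. A conformal matrix with a zero column is zero, whence $w_{ab}\le\nu_b$.

2. Contract by $\|x_b-Yx_a\|^2\in G$. By (2), the forms of the edge $ab$ become multiples of $\|x_a\|^2$, so the result is graded as described. Its induced space on a set $J\ni a$ is a contraction of $G[J\cup\{b\}]$, and regularity follows from Lemma 2.2. A nonzero $Z\in H_{cb}$ has full rank by part 1. Its kernel has dimension less than $\nu_a$ by narrowness, so $ZY\ne0$. ∎

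We call the operation in part 2 *contracting along $Y$*. It lets us carry out graph contractions without lowering weights. In particular:

**(∗)** If $G$ is regular and narrow, and its edges of weight at least $j\ge1$ form a graph with a $K_q$ minor, then $G$ has a regular narrow minor on $q$ vertices with all weights at least $j$. Its sizes are among those of $G$.

### 3.2. From complete graphs to QMP spaces

A complete graph does not yet give a QMP space, since the products of edge matrices around cycles may be nontrivial. The next lemma limits this phenomenon independently of the sizes.

**Lemma 3.3.** *In a regular narrow graded space, the edges of weight at least five form a graph without a $K_4$ minor.*

*Proof.* By (∗), it suffices to exclude four vertices $0,1,2,3$ with all weights at least five. Order them by increasing size. Put $\nu=\nu_0$ and $\delta=\nu_3-\nu_0$, so that $13\delta<\nu$.

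Consider a product of nonzero edge matrices around a simple cycle, starting at a vertex of least size on that cycle. We claim that its symmetric part is scalar. Contract the first edge along its matrix, the next along the resulting product, and so on, normalizing each matrix to an isometry. When two vertices of the cycle remain, the product along the path and the transpose of the closing matrix lie in one conformal space. The claim follows from (2).

Fix isometries $g_i\in H_{i0}$. For a map $P:\mathbb R^{\nu_i}\to\mathbb R^{\nu_l}$, write $\overline P=g_l^TPg_i$. Choose nonzero $X\in H_{21}$, $Y\in H_{32}$, $Z\in H_{13}$, in this order, so that

$$\overline X;\qquad \overline Y,\ \overline{YX};\qquad \overline Z,\ \overline{ZY},\ \overline{XZ},\ \overline{ZYX}$$

all have trace zero. This imposes one, two, and four linear conditions, respectively. The first six matrices come from cycles through $0$. The last is a compression of the product around the cycle $1,2,3$. By the claim, all seven are skew-symmetric.

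Write $x=\overline X$, $y=\overline Y$, $z=\overline Z$. Since $I-g_ig_i^T$ has rank at most $\delta$,

$$\operatorname{rank}(\overline{YX}-yx)\le\delta,\qquad \operatorname{rank}(\overline{ZYX}-zyx)\le2\delta .$$

Adding transposes shows that $yx+xy$ has rank at most $2\delta$ and that $zyx-xyz$ has rank at most $4\delta$. Likewise, $zy+yz$ and $zx+xz$ have rank at most $2\delta$. The identity

$$zyx+xyz=(zy+yz)x-y(zx+xz)+(yx+xy)z$$

now gives $\operatorname{rank}(zyx)\le10\delta$.

On the other hand, $X,Y,Z$ have full rank, so each of $x,y,z$ has rank at least $\nu-\delta$. Thus $\operatorname{rank}(zyx)\ge\nu-3\delta$, contradicting $13\delta<\nu$. ∎

**Lemma 3.4.** *Let $G$ be regular and narrow, with a complete graph on $5p$ vertices, $p\ge41$. Then $G$ has a staircase minor with at least $cp/\sqrt{\log p}$ rows, whose lengths are among the sizes of $G$.*

*Proof.* Partition the vertices into sets $J_0,\dots,J_4$ of cardinality $p$, with the smallest sizes in $J_0$. Fix isometries $g_{ab}\in H_{ab}$ for $a\notin J_0$ and $b\in J_0$.

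For fixed $a$, the ranges of the $g_{ab}$ are nested. Indeed, let $\nu_b\le\nu_c$. Contracting along $g_{ab}$ shows that $g_{ac}^Tg_{ab}$ is conformal. The two ranges intersect nontrivially because $\nu_b+\nu_c>\nu_a$. Hence $g_{ac}^Tg_{ab}$ is an isometry, and $\operatorname{range}g_{ab}\subseteq\operatorname{range}g_{ac}$.

We perform up to four rounds, using $J_i$ in round $i$. Edge spaces between surviving vertices only grow. Call a pair $bc$ in $J_0$ *$a$-flat* if $g_{ac}^Tg_{ab}$ belongs to the current space $H_{cb}$. Stop if, for some $a\in J_i$, at least $1/20$ of the pairs are $a$-flat.

Otherwise take a bijection $\pi:J_0\to J_i$ and contract along every $g_{\pi(b)b}$. This raises the weight of each pair $bc$ that is not $\pi(b)$-flat. By averaging, some $\pi$ raises the weights of at least $19/20$ of the pairs, and we use that $\pi$.

After four completed rounds, at least $\frac45\binom p2>p^2/3$ pairs would have weight at least five. Turán's theorem would then contradict Lemma 3.3. So the procedure stops at some vertex $a$.

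Put $u_b=g_{ab}x_b$. In a suitable orthonormal basis, $u_b$ ranges over the span of the first $\nu_b$ coordinate vectors. The current space contains all $\|u_b\|^2$, and it contains $u_b^Tu_c$ for each $a$-flat pair. By (KT), the graph of flat pairs has a $K_n$ minor with $n\ge cp/\sqrt{\log p}$.

Delete the vertices outside its branch sets and keep only the forms just listed. Then contract by the sum of $\|u_b-u_c\|^2$ over the flat pairs inside branch sets. One vector remains for each branch set, ranging over the smallest of its subspaces. All inner products of these $n$ vectors are present, so the result is a staircase space. ∎

When all sizes are equal, we can also retain the weights, at the price of a much larger graph.

**Lemma 3.5.** *For all positive integers $n,j$ there is a $q$ with the following property. A regular graded space on $q$ vertices of common size $\nu$, with all weights at least $j$, has a minor $\mathcal Q_{\mathbb F}(n,r)$ with $\beta\ge j$ and $\beta r=\nu$.*

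*Proof.* We may assume $n\ge3$. We use downward induction on $j$. For $j\ge5$ the statement is vacuous with $q=4$, by Lemma 3.3.

Let $q'$ suffice for $j+1$, and take $q$ large. By Ramsey's theorem, either some $q'$ vertices have all weights greater than $j$, and we are done, or there is a large set with all weights equal to $j$. By Ramsey's theorem for triples, this set has a subset of $\max(n,2q')$ vertices, renumbered consecutively, on which

$$H_{cb}H_{ba}\subseteq H_{ca}\tag{4}$$

holds for all triples $a<b<c$ or for none.

Suppose it holds for none. For $a=2i-1$ and $b=2i$, choose an isometry $Y\in H_{ba}$ outside the finitely many proper subspaces $\{Y:H_{cb}Y\subseteq H_{ca}\}$, $c>b$. Contracting along these isometries gives $q'$ vertices with all weights greater than $j$, and the induction hypothesis applies.

Suppose (4) always holds, and keep $n$ vertices. After orthogonal changes of the $x_a$, we have $I\in H_{a+1,a}$ for all $a<n$. Then (4) gives $H_{ca}\subseteq H_{n1}$ for $c>a$. By dimension, all these spaces equal $H=H_{n1}$.

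Now $H$ is an algebra containing $I$ whose nonzero elements are invertible. By Frobenius' theorem, $H\cong\mathbb F$ with $\beta=j$. Since $Y+Y^T$ and $Y^TY$ are scalar for $Y\in H$, transposition is the conjugation of $\mathbb F$. An orthonormal $\mathbb F$-basis of $\mathbb R^\nu$ identifies the space with $\mathcal Q_{\mathbb F}(n,\nu/\beta)$. ∎

## 4. Unavoidable QMP minors

### 4.1. Stars

A graded space of large dimension may have a sparse graph, because much of the dimension can sit on edges into a few very large vertices. We deal with this by merging vertices into one center and then eliminating the center.

A *star* is a regular graded space with a center $z\in\mathbb R^M$, leaves $x_a\in\mathbb R^{\nu_a}$ with $\nu_a\le M$, and no edges between leaves. We write $L_a\subseteq\mathbb R^{M\times\nu_a}$ for the edge space of leaf $a$. Its members are conformal.

**Lemma 4.1.** *Let $G$ satisfy (3), and let $J,J'$ be disjoint nonempty vertex sets. Suppose that*

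$$L_a=\bigoplus_{b\in J',\ b>a}H_{ba}\ne0\qquad(a\in J).$$

*Then the center $z=(x_b)_{b\in J'}$, the leaves $J$, and the spaces $L_a$ define a star that is a minor of $G$.*

*Proof.* The space is a Hessian subspace of $G[J\cup J']$, and $\nu_a\le M$ by Lemma 3.2(1). Regularity needs checking only for sets consisting of the center and some leaves. Let $a$ be the first of these leaves, and take a singular positive semidefinite form in the induced space.

If the coefficient of $\|z\|^2$ vanishes, the nullity is at least $M\ge\nu_a$. Otherwise remove the terms in $\|x_b\|^2$ with $b<a$, which are coupled to nothing, and add $\|x_b\|^2$ for each absent $b>a$. This gives a positive semidefinite form in $G[\{a,\dots,t\}]$ with the same nullity. By (3), that nullity is at least $\nu_a$. ∎

**Lemma 4.2.** *Every star $S$ has a regular graded minor $K$ whose vertices are the leaves of $S$, with their sizes, and whose weights $w_{ab}$ have the following property. There are subspaces $R_a\subseteq L_a$ such that*

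$$\dim L_b\le\dim R_b+\sum_{a\ne b}w_{ab},\tag{5}$$

$$\dim X^TR_b\le w_{ab}\qquad(X\in R_a,\ a\ne b).\tag{6}$$

*Proof.* Number the leaves $1,\dots,t$, and start with $R_b=L_b$. For $a=1,\dots,t$, do the following.

* If $R_a=0$, put $X_a=0$. Otherwise choose an isometry $X_a\in R_a$ that maximizes $\dim X_a^TR_b$ for all $b\ne a$ simultaneously. A normalized generic element does so.
* For every $b\ne a$, record $F_{ab}=X_a^TR_b$, and then replace $R_b$ by $\{Y\in R_b:X_a^TY=0\}$.

Define $K$ by $H_{ab}=F_{ab}+F_{ba}^T$. Rank–nullity gives (5). Since the spaces $R_a$ only shrink, the choice of $X_a$ gives (6).

We have $X_a^TX_b=0$ for $a<b$, so $\|z-\sum_aX_ax_a\|^2\in S$. The contraction by this form contains every $\|x_b\|^2$. By (2), it also contains

$$\sum_{l\ne b}x_l^TX_l^TYx_b\qquad(Y\in L_b).$$

If $Y$ belonged to $R_b$ at the start of step $a\ne b$, then the terms with $l<a$ vanish. Substitute $\tau^lx_l$ for each $x_l$, divide by $\tau^{a+b}$, and let $\tau\to0$. The limit is $x_a^TX_a^TYx_b$. Thus $K$ is a minor of $S$.

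For a set $J$ of leaves, the same argument with the same $X_a$, $a\in J$, shows that $K[J]$ is a minor of the space induced by $J$ and the center. Hence $K$ is regular. ∎

**Lemma 4.3.** *In a star whose leaves have size at most $r$, let subspaces $R_a\subseteq L_a$ of dimensions $\rho_a$ satisfy (6). Then, summing over ordered pairs,*

$$\frac1M\Big(\sum_a\nu_a\rho_a\Big)^2\le r\sum_{a\ne b}w_{ab}\min(\rho_a,\rho_b)+r^2\sum_a\rho_a.\tag{7}$$

*Proof.* Choose a basis of $R_a$ consisting of isometries $Y_{ai}$ that are orthogonal in the trace inner product. Put $T_a=\sum_iY_{ai}Y_{ai}^T$, so that $\operatorname{Tr}T_a=\nu_a\rho_a$. By the Cauchy–Schwarz inequality, the left side of (7) is at most $\sum_{a,b}\operatorname{Tr}(T_aT_b)$.

For $a\ne b$, the map $Y\mapsto Y_{ai}^TY$ on $R_b$ has rank at most $w_{ab}$ and does not increase the Frobenius norm. Therefore

$$\operatorname{Tr}(T_aT_b)=\sum_{i,l}\|Y_{ai}^TY_{bl}\|_F^2\le\rho_a\nu_bw_{ab}.$$

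The same bound holds with $a$ and $b$ interchanged.

For a fixed unit vector $e$, the vectors $Y_{ai}e$ are orthonormal by (2). So $T_a$ is a sum of $\nu_a$ orthogonal projectors, and $\operatorname{Tr}(T_a^2)\le\nu_a\operatorname{Tr}T_a\le r^2\rho_a$. ∎

### 4.2. Spaces of superlinear dimension

**Theorem 4.4** (unavoidable QMP minors). *There is an absolute constant $C_0$ such that the following holds. Let $L\subseteq\mathcal S^N$ be a Hessian space with $d=\dim L/N\ge C_0\log^2N$. Then $L$ has a staircase minor of some width $r$, with all row lengths greater than $13r/14$, whose number of rows satisfies*

$$n\ge\frac{rd}{C_0\log^2N}.\tag{8}$$

*Moreover, $L$ has a minor $\mathcal Q(n',r')$ with $n'\ge d/(C_0\log^2N)$.*

*Proof.* *Step 1: a star with leaves of similar size.* Let $G$ be given by Lemma 3.1. Its total weight is at least $dN-N\ge dN/2$. Put each vertex into $J$ or $J'$ independently and with equal probability. A pair $a<b$ has $a\in J$ and $b\in J'$ with probability $1/4$. So for some partition the spaces of Lemma 4.1 satisfy $\sum_a\dim L_a\ge dN/8$.

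Discard the leaves with $L_a=0$. Sort the others by size into the $O(\log N)$ intervals $[(14/13)^i,(14/13)^{i+1})$, and keep the class with the largest total dimension. We obtain a star with $t$ leaves, of least size $k$ and greatest size $r<14k/13$, such that

$$\sum_a\dim L_a\ge \frac{cdN}{\log N},\qquad M\le N,\qquad tk\le N.\tag{9}$$

*Step 2: a graph of large degree.* Let $K$ and $R_a$ be given by Lemma 4.2. Then $K$ is regular and narrow. Let $\Delta$ be the largest minimum degree of a subgraph of its graph.

By repeatedly removing a vertex of least degree, we can orient the edges of weight at most four with outdegrees at most $\Delta$. By Lemma 3.3, the remaining edges can be oriented with outdegrees at most two. Their weights are at most $r$ by Lemma 3.2. So the total weight leaving any vertex is at most $W=4\Delta+2r$. With $\rho=\sum_a\rho_a$, it follows that

$$\sum_{a\ne b}w_{ab}\le2tW,\qquad\sum_{a\ne b}w_{ab}\min(\rho_a,\rho_b)\le2W\rho .$$

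Inequality (7) gives $\rho\le N(2rW+r^2)/k^2$. Summing (5), we find

$$\sum_a\dim L_a\le\rho+2tW\le CN(1+\Delta/k).$$

If $C_0$ is large enough, comparison with (9) yields $\Delta\ge crd/\log N$.

*Step 3: the staircase.* Since $\Delta\le N$, (KT) and (∗) give a regular narrow minor with a complete graph on at least $crd/\log^{3/2}N$ vertices. For large $C_0$, Lemma 3.4 applies and gives a staircase minor with at least $crd/\log^2N$ rows. Its row lengths lie in $[k,r]$. Replacing $r$ by the actual width proves (8).

At least $n/r$ of the rows have the same length. Deleting the others proves the last assertion. ∎

*Remark 4.1.* The ratio $n/r$ in (8) is optimal up to a factor $O(\log^2N)$. Take $L=\mathcal Q(n_0,r_0)$. By Lemma 2.2, every row of a staircase minor has length at least $r_0$. Counting variables gives $n\le n_0$, so $n/r\le n_0/r_0\le2d$. We do not know the best possible logarithmic factor.

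### 4.3. Spaces of quadratic dimension

**Theorem 4.5.** *For every $\theta\in(0,1]$ and every $n$ there is an $N_0$ with the following property. Each Hessian space $L\subseteq\mathcal S^N$ with $N\ge N_0$ and $\dim L\ge\theta N^2/2$ has a minor $\mathcal Q_{\mathbb F}(n,r)$ with $\beta r^2\le1/\theta$.*

*Proof.* Choose $\theta'\in(0,\theta)$ so that $(1/\theta,1/\theta']$ contains no integer, and put $\eta=(\theta-\theta')/8$. Take $G$ from Lemma 3.1, and set

$$s_a=\sum_{b>a}w_{ab},\qquad N_a=\sum_{b>a}\nu_b .$$

Then $s_a\le N_a$, $\sum_a\nu_aN_a\le N^2/2$, and $\sum_as_a\ge\dim L-N$.

Call $a$ *rich* if $s_a\ge\theta'\nu_aN_a+2\eta N$. The other vertices contribute at most $\theta'N^2/2+2\eta N^2$ to $\sum_as_a$, so the rich ones contribute at least $2\eta N^2-N$. For large $N$ there are thus at least $\eta N$ rich vertices. Each has size less than $1/\theta'$.

Fix an integer $u$, large in terms of $\theta'$ and $n$. For large $N$, the pigeonhole principle gives $u$ rich vertices of a common size $\nu$ whose values $N_a$ differ by at most $\eta N$. Apply Lemma 4.1 with these vertices as leaves, and with $J'$ the set of all vertices after the last leaf. Since $w_{ab}\le\nu_b$ for $a<b$,

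$$\dim L_a\ge s_a-\eta N\ge\theta'\nu M+\eta N.$$

Now apply Lemma 4.2, and let $w_{ab}$ denote the weights of $K$ from here on. They are at most $\nu$, so $\dim R_a\ge\dim L_a-u\nu$. For large $N$ we may shrink all $R_a$ to the common dimension $\lceil\theta'\nu M\rceil$, which preserves (6). Then (7) gives

$$\sum_{a\ne b}w_{ab}\ge\theta'\nu^2u^2-\nu u.$$

Put $j=\lceil\theta'\nu^2\rceil$ and $\gamma=\theta'\nu^2-(j-1)>0$. The edges of weight at least $j$ form a graph of average degree at least $\gamma u/\nu-1$. Only finitely many $\nu$ are possible, so $u$ can be fixed in advance to make this degree as large as we need.

By (KT), (∗), and Lemma 3.5, there is a minor $\mathcal Q_{\mathbb F}(n,r)$ with $\beta r=\nu$ and $\beta\ge\theta'\nu^2$. The integer $\beta r^2$ is then at most $1/\theta'$, and hence at most $1/\theta$. ∎

For a class of Hessian spaces, let $h(N)$ be the largest dimension of a member in $N$ variables, or zero if there is none. The *upper density* of the class is $\limsup_{N\to\infty}2h(N)/N^2$.

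**Corollary 4.6.** *If a minor-closed class has upper density $\theta>0$, then there are $\mathbb F$ and $r$ such that $\theta=1/(\beta r^2)$ and the class contains $\mathcal Q_{\mathbb F}(n,r)$ for every $n$.*

*Proof.* Apply Theorem 4.5 with a parameter slightly below $\theta$. Since $\beta r^2$ is an integer, for each $n$ the class contains some $\mathcal Q_{\mathbb F}(n,r)$ with $\beta r^2\le1/\theta$. One pair $(\mathbb F,r)$ occurs for infinitely many $n$, and therefore, by deleting rows, for all $n$. Example 1 gives $\theta\ge1/(\beta r^2)$. ∎

Thus, if a guarantee passes to minors and holds on a class of positive upper density, the largest density at which it holds is attained by QMP spaces.

## 5. Applications to semidefinite relaxations

### 5.1. Tightness for homogeneous problems

We call $L$ *$m$-tight* if, for all $A_0,\dots,A_m\in L$ with $A_0\succ0$ and all $\alpha\in\mathbb R^m$,

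$$\min\{x^TA_0x:x^TA_ix=\alpha_i,\ 1\le i\le m\}=\min\{\operatorname{Tr}(A_0U):\operatorname{Tr}(A_iU)=\alpha_i,\ 1\le i\le m,\ U\succeq0\}.$$

An infeasible problem has value $+\infty$.

**Theorem 5.1.**

1. *If a Hessian space $L\subseteq\mathcal S^N$ is $m$-tight and $1\le m\le N$, then $m\dim L\le CN^2\log^2N$.*
2. *For fixed $m\ge1$, the class of $m$-tight Hessian spaces has upper density exactly $1/\kappa(m)$, where*
$$\kappa(m)=\min\{\beta r^2:\ \beta\in\{1,2,4\},\ r\in\mathbb N,\ r+\beta r(r+1)/2\ge m\}.$$

*Proof.* We first show that the class is minor-closed. For a deletion, extend $A_0$ by a positive definite form and the other $A_i$ by zero. For a degeneration, let $U$ be feasible for the SDR, and take approximations $A_i^{(j)}\to A_i$. Tightness gives points $x_j$ with

$$x_j^TA_i^{(j)}x_j=\operatorname{Tr}(A_i^{(j)}U)\quad(i\ge1),\qquad x_j^TA_0^{(j)}x_j\le\operatorname{Tr}(A_0^{(j)}U).$$

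These points are bounded. Any limit point is feasible and has value at most $\operatorname{Tr}(A_0U)$.

1. Since $m\le N$, we may assume $d=\dim L/N\ge2C_0\log^2N$. The staircase minor of Theorem 4.4 then has $n\ge r+1$. Require its first $r+1$ rows to be orthonormal. This is infeasible, but the SDR is feasible. Hence $m<(r+1)(r+2)/2\le3r^2$. Counting variables gives $nr\le14N/13$, and (8) then gives $r^2d\le CN\log^2N$.

2. On $\mathcal Q_{\mathbb F}(n,r)$, the SDR replaces $XX^*$ by an arbitrary positive semidefinite matrix over $\mathbb F$. We recall the argument of [2, 15]. The optimal set, if nonempty, is a compact face of the feasible set. An extreme point of rank $s$ satisfies $s+\beta s(s-1)/2\le m$, since otherwise a nonzero Hermitian perturbation supported on its range would preserve all constraints. So the space is $m$-tight if $m\le r+\beta r(r+1)/2$.

For larger $m$ and $n>r$, we can prescribe that the leading $(r+1)\times(r+1)$ block of $XX^*$ be the identity, and tightness fails. Example 1 and Corollary 4.6 complete the proof. ∎

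The spaces $\mathcal Q(n,r)$ with $m=r(r+3)/2$ have $m\dim L\ge N^2/4$. Part 1 is therefore sharp up to a factor $O(\log^2N)$. In part 2, the densities for $m=2,3,4,5,6$ are $1,\frac12,\frac14,\frac14,\frac18$.

### 5.2. Maximization over concentric ellipsoids

Nemirovski, Roos, and Terlaky [14] analyzed the SDR of

$$\max\{x^TA_0x:x^TA_ix\le1,\ i=1,\dots,m\}.\tag{10}$$

Let $\sigma(L)$ be the largest $\sigma\in[0,1]$ such that the value of (10) is at least $\sigma$ times that of its SDR, for every $m\ge1$, every $A_0\in L$, and all positive definite $A_1,\dots,A_m\in L$.

**Theorem 5.2.** *Every Hessian space $L\subseteq\mathcal S^N$ satisfies*

$$\sigma(L)\le \frac{C_0N\log^2N}{\dim L}.$$

*For $L=\mathcal Q(n,r)$ with $r\le n$, one has $\sigma(L)=r/n\ge N/(2\dim L)$.*

*Proof.* Both optimal values are continuous in the data, so a degeneration cannot decrease $\sigma$. Neither can a deletion: extend $A_0$ by zero and the other $A_i$ by a positive definite form.

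On a staircase space with $n$ rows and width $r$, maximize $\|X\|_F^2$ subject to

$$\|X^Tv\|^2+\varepsilon\|X\|_F^2\le1+\varepsilon n$$

for $v$ in a finite $\varepsilon$-net of the unit sphere of $\mathbb R^n$. The projector onto the coordinates of the first column of $X$ is feasible for the SDR and has value $n$. A feasible $X$ satisfies

$$\|X\|_F^2\le r\|X\|^2\le r(1+\varepsilon n)/(1-\varepsilon)^2.$$

Letting $\varepsilon\to0$ gives $\sigma\le r/n$ for this space. The first assertion now follows from Theorem 4.4, and it is trivial when the hypothesis of that theorem fails.

For $\mathcal Q(n,r)$, write the SDR in terms of $U\in\mathcal S^n_+$ and $A_i\in\mathcal S^n$, and let $U$ be optimal. Let $\Pi$ project onto $r$ leading eigenvectors of $U^{1/2}A_0U^{1/2}$, and choose $X$ with $XX^T=U^{1/2}\Pi U^{1/2}\preceq U$. Then $X$ is feasible and has value at least $(r/n)\operatorname{Tr}(A_0U)$. ∎

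In particular, a constant ratio for arbitrarily many ellipsoids is possible only when $\dim L=O(N\log^2N)$.

### 5.3. Splitting an LMI into small blocks

The Lagrangian dual of a QCQP over $L$ requires the Hessian of the Lagrangian to lie in $L_+=L\cap\mathcal S^N_+$. For QMP this LMI reduces to a much smaller one. We ask how far such a reduction can go in general.

Let $b(L)$ be the least $b$ such that, for some finite $p$, the cone $L_+$ is a linear image of an affine section of $(\mathcal S^b_+)^p$. Averkov [1], extending work of Fawzi [8], proved that $b(\mathcal S^n)=n$.

**Theorem 5.3.** *Every Hessian space $L\subseteq\mathcal S^N$ satisfies*

$$b(L)\ge\frac{\dim L}{C_0N\log^2N}.$$

*In particular, if $L_+$ is second-order cone representable, then $\dim L\le2C_0N\log^2N$.*

*Proof.* We use the correspondence between lifts and factorizations from [11]. Say that $L$ has property $\mathrm P(b,p)$ if, for all finite families $A_i\in L_+$ and $x_l\in\mathbb R^N$, there are $F_i,G_l\in(\mathcal S^b_+)^p$ with

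$$x_l^TA_ix_l=\langle F_i,G_l\rangle .$$

A lift to $(\mathcal S^b_+)^p$ implies $\mathrm P(b,p)$. To see this, restrict to the smallest face containing the section, so that Slater's condition holds. Take $F_i$ to be a preimage of $A_i$. Take $G_l$ to be an optimal dual slack for the problem $\min_{A\in L_+}x_l^TAx_l$, whose value is zero.

Briët, Dadush, and Pokutta [5] proved the following rescaling theorem. If a finite matrix with entries at most $\Lambda$ has the form $(\operatorname{Tr}(F_iG_l))$ with $F_i,G_l\in\mathcal S^b_+$, then it has such a representation with all spectral norms at most $\sqrt{b\Lambda}$. We apply this to each of the $p$ blocks, whose contributions are nonnegative and so are bounded by the total.

By compactness, $\mathrm P(b,p)$ then passes to degenerations. Here we use that positive semidefinite elements of a degeneration have positive semidefinite approximations, obtained by adding small multiples of the $P_j$ in the proof of Lemma 2.2. The property clearly passes to deletions as well.

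If the hypothesis of Theorem 4.4 fails, the bound is trivial. Otherwise some $\mathcal Q(n',r')$ with $n'\ge\dim L/(C_0N\log^2N)$ has $\mathrm P(b,p)$. Restricting $X$ to its first column shows that $\mathcal S^{n'}$ has it too.

The uniform norm bound and Tychonoff's theorem now give maps $F,G$ into $(\mathcal S^b_+)^p$ such that $x^TAx=\langle F(A),G(x)\rangle$ for all unit vectors $x$ and all $0\preceq A\preceq I$. Consequently,

$$\mathcal S^{n'}_+=\{A\in\mathcal S^{n'}:\ \exists Z\in(\mathcal S^b_+)^p\ \text{ with }\ x^TAx=\langle Z,G(x)\rangle\ \text{ for all unit }x\}.$$

These equations are linear in $(A,Z)$ and determine $A$ from $Z$, so they define a lift. Averkov's theorem gives $b\ge n'$. Finally, every second-order cone has a lift with $b=2$. ∎

The space of block diagonal matrices with blocks of size $b$ has $b(L)=b$ and $\dim L/N=(b+1)/2$. Hence Theorem 5.3 is also sharp up to a factor $O(\log^2N)$.

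## References

[1] G. Averkov, *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., 3 (2019), pp. 128–151.

[2] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[3] A. Beck, *Quadratic matrix programming*, SIAM J. Optim., 17 (2007), pp. 1224–1238.

[4] A. Beck and Y. C. Eldar, *Strong duality in nonconvex quadratic optimization with two quadratic constraints*, SIAM J. Optim., 17 (2006), pp. 844–860.

[5] J. Briët, D. Dadush, and S. Pokutta, *On the existence of 0/1 polytopes with high semidefinite extension complexity*, Math. Program., 153 (2015), pp. 179–199.

[6] R. Diestel, *Graph Theory*, 5th ed., Springer, Berlin, 2017.

[7] J. Draisma, H. Kraft, and J. Kuttler, *Nilpotent subspaces of maximal dimension in semi-simple Lie algebras*, Compos. Math., 142 (2006), pp. 464–476.

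[8] H. Fawzi, *On representing the positive semidefinite cone using the second-order cone*, Math. Program., 175 (2019), pp. 109–118.

[9] S. Friedland and R. Loewy, *Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue*, Pacific J. Math., 62 (1976), pp. 389–399.

[10] J. Geelen, J. P. S. Kung, and G. Whittle, *Growth rates of minor-closed classes of matroids*, J. Combin. Theory Ser. B, 99 (2009), pp. 420–427.

[11] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[12] A. V. Kostochka, *Lower bound of the Hadwiger number of graphs by their average degree*, Combinatorica, 4 (1984), pp. 307–316.

[13] M. Laurent and A. Varvitsiotis, *A new graph parameter related to bounded rank positive semidefinite matrix completions*, Math. Program., 145 (2014), pp. 291–325.

[14] A. Nemirovski, C. Roos, and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., 86 (1999), pp. 463–473.

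[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[16] A. Thomason, *An extremal function for contractions of graphs*, Math. Proc. Cambridge Philos. Soc., 95 (1984), pp. 261–265.

[17] E. B. Vinberg, *The theory of convex homogeneous cones*, Trans. Moscow Math. Soc., 12 (1963), pp. 340–403.

[18] A. L. Wang and F. Kılınç-Karzan, *On the tightness of SDP relaxations of QCQPs*, Math. Program., 193 (2022), pp. 33–73.

[19] A. L. Wang and F. Kılınç-Karzan, *On semidefinite descriptions for convex hulls of quadratic programs*, arXiv:2403.04752, 2024.
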